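# Exact Maximum Matchings in Linear Time for Generic Degree Distribution Networks, with Applications to Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum number of controllers needed for structural controllability of a directed network is determined by a maximum matching. Greedy heuristics run in linear time, but for general degree distributions they are not guaranteed to find one. We give a randomized algorithm that always returns a maximum matching and takes $O(n)$ expected time on the directed configuration model with finite mean degree, under an explicit nondegeneracy condition. The condition holds for almost every pair of degree distributions on $\{0,\dots,\Delta\}$, $\Delta\ge3$, with equal means. It also admits heavy tails, and networks whose Karp–Sipser core has no almost perfect matching. Along the way we show that a perfect matching of any balanced bipartite expander of bounded degree can be found in $O(n)$ expected time. The constants in both running times are large.

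## I. Introduction

A linear system on a network can be steered to any state if enough of its vertices receive independent inputs. Lin [2] introduced the structural version of this property, which depends only on which interactions are present. Liu, Slotine and Barabási [3] used its connection with maximum matchings to study large networks. They found that the number of inputs is governed largely by the degree distribution.

Shirani Faradonbeh, Tewari and Michailidis [1] then asked whether a linear time algorithm can place controllers optimally on random networks with a general degree distribution. They studied minimum degree variants of the heuristic of Karp and Sipser [4], allowing an error of $o(n)$ controllers. We study the same question with no error allowed.

Exact algorithms for general bipartite networks with $m$ edges include the $O(m\sqrt n)$ method of Hopcroft and Karp [6] and the $m^{1+o(1)}$ flow algorithm of Chen et al. [7]. A recent preprint [8] announces near-linear time for maximum flow. On expanders and on sufficiently dense Erdős–Rényi networks, augmenting paths are short, which gives time $O(m\log n)$ [9], [10].

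Strictly linear time is known for special classes. These include regular bipartite graphs [11], undirected Erdős–Rényi graphs whose constant mean degree is below $e$ [12] or large [13], and cuckoo hashing graphs below the load threshold [16]. The closest results for prescribed degrees are those of Anastos and Frieze [14] and Anastos [15]. They treat undirected random regular graphs and a restricted class of bounded degree sequences with minimum degree three.

General degree distributions present a further obstacle. As Bordenave, Lelarge and Salez [5] showed, the core left by leaf removal need not have an almost perfect matching. It can contain two large regions with opposite imbalances, and there is then no leaf from which to start separating them.

We obtain linear expected time for every directed configuration model that is nondegenerate in the sense of Definition 2. The algorithm separates the regions by warning propagation, and we prove that the resulting pieces are weak expanders. We then match weak expanders in linear time. The main step of that procedure reduces an error of size $k$ in a fractional matching by a constant factor, at cost $k\,\mathrm{polylog}(n/k)$.

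Several ingredients come from earlier work.

- Cooley, Lee and Ravelomanana [17] proved that warning propagation settles near a stable limit, assuming superexponential degree tails. We use their idea that stability makes late changes subcritical.
- Warning propagation fixed points were counted by first moments in [18]. The passage from a planted model to the original one follows [19].
- The decomposition is an approximate form of that of Dulmage and Mendelsohn [20].
- We use push–relabel [21] and its local form [22], Euler partitions [23], and the idea of spreading terminals by a flow before starting random walks [24].

The optimality theorems of [1] are not used.

### A. Structural Controllability and Maximum Matchings

The system $\dot x=Ax+Bu$ is *structurally controllable* if it is controllable for some choice of the entries of $A$ and $B$ that are allowed to be nonzero. Represent its network by a bipartite graph $G=(L,R,E)$. Both sides are copies of the $n$ vertices, and an arc $i\to j$ joins $i\in L$ to $j\in R$.

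Let $\nu(G)$ be the size of a maximum matching. The minimum inputs theorem [3] states that the least number of controllers is $\max\{1,n-\nu(G)\}$. Each right vertex missed by a maximum matching receives its own controller. We therefore work with bipartite matchings from now on.

Section II defines the random networks and Section III describes the algorithms. Section IV gives examples, and Section V states the theorems. The proofs are in the appendices.

**Notations:** Each side of a graph has at most $n$ vertices, $m$ is the number of edges, and parallel edges are allowed. For a vertex set $X$, $N(X)$ is its neighborhood, $\mathrm{vol}(X)$ the sum of its degrees, and $\partial X$ the number of edges leaving it. The number of edges between $X$ and $Y$ is $e(X,Y)$. If $X$ lies in one side, its *surplus* is $s(X)=|N(X)|-|X|$. The independence number is $\alpha(G)=|L|+|R|-\nu(G)$.

We put $\ell(k)=\log(en/k)$. The function $k\ell(k)$ is increasing on $[1,n]$ and satisfies
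$$\log n\le k\ell(k)\le tk+ne^{-t}\qquad(t\ge0).\tag{1}$$
The letters $c,C$ denote positive constants, and $n$ is assumed large. Time is measured on a RAM with $O(\log n)$-bit words and unit cost random integers.

## II. Random Networks

**Definition 1.** A *configuration model* prescribes, for each $n$, degrees on $L$ and on $R$ with the same sum $m$, and pairs left and right half-edges uniformly at random. The numbers of right and left vertices of degree $d$, divided by $n$, are assumed to converge to $p_{in}(d)$ and $p_{out}(d)$. We also assume
$$m/n\to\mu=\sum_d d\,p_{in}(d)=\sum_d d\,p_{out}(d)<\infty,$$
and that both limits give positive mass to degrees at least two.

For a directed network the limits are probability distributions. We allow smaller total mass so that the definition also applies to pieces of a network.

Convergence of the mean implies *uniform integrability*. For every $\varepsilon>0$ there is $\delta>0$, depending only on the limits, such that for large $n$ any $\delta n$ vertices have volume at most $\varepsilon n$.

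Let $\Phi(z)=\sum p_{in}(d)z^d$, $\Psi(z)=\sum p_{out}(d)z^d$, $\phi=\Phi'/\mu$ and $\psi=\Psi'/\mu$. On $[0,1]$ define
$$f(x)=1-\psi(1-\phi(x)),\qquad H(x)=\Phi(x)+(1-x)\Phi'(x)+\Psi(1-\phi(x)).$$
The model converges locally to the two-type unimodular Galton–Watson tree associated with $(\Phi,\Psi)$. For any sequence of bipartite graphs with this local limit and these vertex densities, Theorem 3 of [5] gives
$$\alpha(G)/n\longrightarrow\max_{[0,1]}H.\tag{2}$$

Since $H'(x)=\Phi''(x)(f(x)-x)$, every maximizer of $H$ is a fixed point of $f$. The point $1$ can be a maximizer only if $p_{out}(1)=0$, and the point $0$ only if $p_{in}(1)=0$. Exchanging the two sides sends a fixed point $x$ to $1-\phi(x)$ and preserves the values of $H$ and $f'$ there.

Call a side *$K$-light* if $\mathrm{vol}(X)\le K|X|\ell(|X|)$ for each of its nonempty subsets $X$. Call it *light* if this holds with $K$ independent of $n$. Equivalently, $\sum_v e^{\theta\deg v}=O(n)$ on that side for some $\theta>0$.

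**Definition 2.** A configuration model is *nondegenerate* if:

1. $H$ has at most two global maximizers, and $f'<1$ at each of them;
2. $R$ is light if $1$ is a maximizer, and $L$ is light if $0$ is a maximizer.

The second condition is vacuous when $p_{in}(1),p_{out}(1)>0$. We allow two maximizers because, when $p_{in}=p_{out}$, symmetry can force them to occur in a pair.

**Lemma 1.** *Let $p_{in},p_{out}$ be probability distributions with the same finite mean, both positive at $0,1,2,3$. Add $\xi_2(1-z)^2+\xi_3(1-z)^3$ to both $\Phi$ and $\Psi$. For Lebesgue almost every small $\xi\in\mathbb R^2$, every configuration model with the resulting limits is nondegenerate.*

The perturbation preserves the mean and the tails, and it preserves the equality $p_{in}=p_{out}$ when that holds. By Fubini's theorem, for $\Delta\ge3$ almost every pair of distributions on $\{0,\dots,\Delta\}$ with equal means is nondegenerate. So is almost every pair of the form $(p,p)$.

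## III. Matching Algorithms

Place two bits $a_e,b_e$ on each edge, and call $a_eb_e$ its *type*. For $e=(u,v)$ with $u\in L$ and $v\in R$, the warning propagation rules are
$$a_e=\bigwedge_{e'\ni v,\ e'\ne e}b_{e'},\qquad b_e=\bigvee_{e'\ni u,\ e'\ne e}a_{e'}.\tag{3}$$
An empty conjunction is $1$ and an empty disjunction is $0$. Informally, $a_e=1$ says that $v$ needs $u$, and $b_e=1$ says that another vertex needs $u$.

**Algorithm 1: Split$(x_0,r)$**

1. Draw the bits $b_e$ independently with mean $x_0$, and compute $a$ by (3).
2. Repeat $r$ times: recompute all of $b$, and then all of $a$.
3. While some bit is $0$ and its rule gives $1$, raise it.
4. While some bit is $1$ and its rule gives $0$, lower it.

After step 3 every bit is at least the value of its rule. The rules are monotone, so step 4 preserves this property and ends at a solution of (3).

The running time is $O((r+1)(n+m))$. In steps 3 and 4, each left vertex keeps a count of its edges with $a=1$, and each right vertex a count of its edges with $b=0$. A vertex rescans its edges only when this count moves among $0,1,2$.

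Let $L_0,L_1,L_2$ and $R_0,R_1,R_2$ be the vertices whose counts are zero, one, and at least two. At a solution of (3) the incident types are as follows.

| Class | Incident edges | Class | Incident edges |
|---|---|---|---|
| $L_0$ | all $00$ | $R_0$ | all $11$ |
| $L_1$ | one $10$, the rest $01$ | $R_1$ | one $10$, the rest $01$ |
| $L_2$ | at least two $11$, the rest $01$ | $R_2$ | at least two $00$, the rest $01$ |

Thus the $10$ edges form a perfect matching $M_0$ between $L_1$ and $R_1$. Let $G^-$ be the graph of $11$ edges on $L_2\cup R_0$, and $G^+$ the graph of $00$ edges on $L_0\cup R_2$. Every edge outside $G^+$ meets $L_1\cup L_2$, and every edge outside $G^-$ meets $R_1\cup R_2$. Hence
$$\nu(G)\le|M_0|+\min\{|L_2|+\nu(G^+),\ \nu(G^-)+|R_2|\}.\tag{4}$$

*Left leaf removal* repeatedly matches a left vertex of degree one to its neighbor and deletes both. It also deletes isolated vertices. Its edges, together with a maximum matching of what remains, form a maximum matching [4]. Right leaf removal is the mirror image.

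A piece whose left side is to be matched into a larger right side is handled by a standard form of push–relabel, essentially that of [16]. Each right vertex has a price, initially zero. For $u\in L$, let $\pi(u)$ be the lowest price among its neighbors.

**Algorithm 2: Auction**

1. Set $h=\lceil\log^5n\rceil$.
2. While some unmatched $u\in L$ has $\pi(u)<h$, match it to a cheapest neighbor $v$, unmatch the previous partner of $v$, and raise the price of $v$ by one.

A balanced piece has too few free vertices for our analysis of this method. For such a piece we use edge weights $\omega_e\ge0$. The *load* of a vertex is the sum of the incident weights. Its *excess* $\mathrm{ex}$ is $1-\text{load}$ on $L$ and $\text{load}-1$ on $R$. Let $k$ be the sum of the positive excesses.

**Algorithm 3: Repair and Round** (specified in full in Appendix B)

1. Find weights that are positive on every edge and have $k/n$ below a small constant.
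2. While $k$ exceeds a constant, spread the excess thinly by local flows. Then cancel a fixed fraction of it along short random walks joined by paths of a breadth-first search tree.
3. Round the weights to a matching.

**Algorithm 4: Exact Matching**

1. While some piece has a maximizer of its function $H$ in $(0,1)$, apply Algorithm 1 to it, starting near that maximizer.
2. In each final piece, perform left leaf removal if $1$ is a maximizer, and right leaf removal if $0$ is a maximizer.
3. Apply Algorithm 2 or its mirror image to pieces with one maximizer, and Algorithm 3 to pieces with two. Make each matching maximum by augmenting path searches.
4. Take the union of all matchings found, and make it maximum in $G$ by augmenting path searches.

Appendix E removes the need to know the degree distributions.

## IV. Examples

*Poisson degrees.* Let both distributions be Poisson$(\lambda)$. For $\lambda<e$, the function $f$ has one fixed point. For $\lambda>e$ it has three, and the outer two maximize $H$. In both cases $f'<1$ at the maximizers [4], [12], so the model is nondegenerate for $\lambda\ne e$.

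*Scale-free degrees.* Lemma 1 applies to any tail with finite mean. This includes power laws with exponent between two and three.

*A network without leaves.* Let $p_{in}=p_{out}$ give mass $0.9$ to degree $3$ and mass $0.1$ to degree $30$. Leaf removal has no effect in the limit, and $H(0)=H(1)=1$. However, $H(0.74)>1.11$, so by (2) more than $11\%$ of the vertices need controllers. The formula in [1, Theorem 3], evaluated at its smallest solution, gives zero here. The global maximum in (2) is therefore essential. Almost every nearby pair on $\{0,\dots,30\}$ with equal means is nondegenerate.

## V. Matching Algorithms in Random Networks

### A. General Degree Distributions

**Theorem 1 (Exact matching in linear time).** *There is a randomized algorithm that returns a maximum matching of every bipartite graph, and whose expected running time on every nondegenerate configuration model is $O(n)$. The algorithm receives only the graph. The implied constant depends on the model.*

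The expectation is over both the network and the algorithm. In particular, the minimum number of controllers and a minimum set of driver vertices are found in $O(n)$ expected time on these networks.

**Remark 1.** In the model $DD(p_{in},p_{out})$ of [1], degrees are sampled independently and surplus half-edges are discarded. When the means are equal and finite, conditioning on the retained half-edges almost surely gives a configuration model. A side is almost surely light if its distribution has a finite exponential moment. For nondegenerate models, Theorem 1 therefore holds conditionally on almost every realization of the degrees.

### B. Expanders

A nonempty set $X$ in one side *$K$-expands* if
$$s(X)\ge\frac{|X|}{K\,\ell(|X|)^3}-K.$$

**Definition 3.** A graph without isolated vertices is a *left $K$-expander* if $R$ is $K$-light and every nonempty subset of $L$ $K$-expands. Right $K$-expanders are defined symmetrically. A graph without isolated vertices is a *two-sided $K$-expander* if both sides are $K$-light, $n'=\max(|L|,|R|)\ge n/K$, and every nonempty subset of either side of size at most $n'/2$ $K$-expands.

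**Theorem 2 (Matching in expanders).** *For each $K\ge1$, a maximum matching of any left, right or two-sided $K$-expander can be found in expected time $O_K(n)$.*

Here the graph is not random. For example, suppose that $|L|=|R|=n$, that degrees are at most $\Delta$, and that $|N(X)|\ge(1+\gamma)|X|$ for all sets of size at most $n/2$ on either side, where $\gamma>0$. Then a perfect matching is found in expected time $O_{\Delta,\gamma}(n)$. The analysis by short augmenting paths [9] gives $O(n\log n)$.

### C. Decomposition into Expanders

Let $x\in(0,1)$ be a fixed point of $f$, and let $y=\phi(x)$. Define
$$\Phi^-(z)=\Phi(xz),\qquad \Psi^-(z)=\Psi(1-y+yz)-\Psi(1-y)-yz\Psi'(1-y),$$
$$\Psi^+(z)=\Psi((1-y)z),\qquad \Phi^+(z)=\Phi(x+(1-x)z)-\Phi(x)-(1-x)z\Phi'(x).$$
Substitution gives $f^-(z)=f(xz)/x$ and $f^+(z)=(f(x+(1-x)z)-x)/(1-x)$. The formula for $H'$ then gives
$$H^-(z)=H(xz)+\text{const},\qquad H^+(z)=H(x+(1-x)z)+\text{const}.\tag{5}$$

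**Theorem 3 (Splitting).** *Consider a configuration model and a fixed point $x_*\in(0,1)$ with $f'(x_*)<1$. There are a rational $x_0$ and an integer $r$, depending only on the limits and $x_*$, with the following property.*

*For every $A>0$ there are $K$, depending only on the same data and $A$, and families $\mathcal D_n^\pm$ of degree sequences such that:*

1. *the members of $\mathcal D_n^\pm$ converge uniformly to $(\Phi^\pm,\Psi^\pm)$ in the sense of Definition 1;*
2. *right sides in $\mathcal D^-_n$ and left sides in $\mathcal D^+_n$ are $K$-light, and lightness of a side of $G$ is inherited;*
3. *for every event $\mathcal B$ determined by a graph and fresh random bits, the pieces returned by Split$(x_0,r)$ satisfy*
$$\mathbb P(\mathcal B\text{ holds for }G^\pm)\le n^{-A}+(m+1)^7\max_{\mathbf d\in\mathcal D_n^\pm}\mathbb P_{\mathbf d}(\mathcal B),$$
*where $\mathbb P_{\mathbf d}$ is the uniform pairing with degrees $\mathbf d$.*

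**Theorem 4 (Expansion).** *Consider a nondegenerate configuration model for which $H$ has no maximizer in $(0,1)$. For every $A>0$ there is $K$ such that, with probability at least $1-n^{-A}$, step 2 of Algorithm 4 leaves a $K$-expander. It is a left, right or two-sided expander according as the set of maximizers is $\{1\}$, $\{0\}$ or $\{0,1\}$. The constant $K$ depends only on $A$, the limits and the lightness constants.*

## VI. Conclusion

On nondegenerate directed configuration models, controllers can be placed exactly optimally in expected time proportional to the size of the network. The constants produced by the proof are far too large for practical use.

The result does not cover critical maximizers such as that of Poisson$(e)$, ties among three or more maximizers, or a heavy tail on the side constrained by an endpoint maximizer. Nor does it cover undirected configuration models viewed as directed networks. We leave these cases open.

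## Appendix A: Proof of Lemma 1

Write $\Phi_\xi,\Psi_\xi$ for the perturbed functions, and put
$$Q_\xi(x,z)=\Phi_\xi(x)+\Psi_\xi(z)+\mu(1-x)(1-z).$$
The critical points of $Q_\xi$ are the pairs with $f_\xi(x)=x$ and $z=1-\phi_\xi(x)$. At such a point $Q_\xi=H_\xi(x)$, and the Hessian determinant is $\mu^2(f_\xi'(x)-1)$. Both distributions are positive at $1$, so the critical points lie in a compact subset of $(0,1)^2$, uniformly for small $\xi$.

Off the diagonal, the derivative of $\nabla Q_\xi$ with respect to $\xi$ has determinant $6(1-x)(1-z)(x-z)\ne0$. By the parametric form of Sard's theorem, for almost every $\xi$ all critical points off the diagonal have nonsingular Hessian.

A singular critical point on the diagonal satisfies
$$\Phi_\xi'(x)=\mu(1-x),\qquad \Phi_\xi''(x)\big(\Phi_\xi''(x)+\Psi''(x)-\Phi''(x)\big)=\mu^2,\qquad \Phi_\xi''(x)>0.$$
These conditions determine $(\Phi'_\xi(x),\Phi''_\xi(x))$, which is an invertible affine function of $\xi$. They therefore determine $\xi$ as a smooth function of $x$, and such values of $\xi$ form a null set.

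Near any remaining $\xi$, there are finitely many critical points and they move smoothly. The gradient of a critical value with respect to $\xi$ is
$$\big((1-x)^2+(1-z)^2,\ (1-x)^3+(1-z)^3\big),$$
and this vector determines the unordered pair $\{x,z\}$. Critical values belonging to different unordered pairs thus agree only on a null set.

So for almost every $\xi$ there are at most two maximizers, all interior, and $f'\ne1$ at each. Since they are maxima of $H$, we have $f'<1$ there. ∎

## Appendix B: Proof of Theorem 2

Lightness gives $m\le Kn$. It suffices to find a matching that misses $O(1)$ vertices of one side. Then $O(1)$ augmenting path searches, each taking time $O(n)$, make it maximum.

### One-sided expanders

By symmetry consider a left expander, and run Algorithm 2. At termination let $T_j=\{u\in L:\pi(u)\ge j\}$, and let $S_j$ be the set of right vertices of price at least $j$. Let $q$ be the number of unmatched left vertices. They all lie in $T_h$.

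A right vertex of positive price is matched, and the partner of a matched vertex $u$ has price at most $\pi(u)+1$. For $1\le j\le h$ we therefore have $N(T_j)\subseteq S_j$ and $|S_j|\le|T_{j-1}|-q$. So for nonempty $T_j$,
$$|T_{j-1}|-|T_j|\ge q-K+\frac{|T_j|}{K\ell(|T_j|)^3}.$$
While $|T_j|\ge C\log^3n$, the quantity $\ell(|T_j|)^4$ increases by at least a constant at each step. Hence
$$|T_j|\le Cne^{-cj^{1/4}}+C\log^3n .$$
If $q>K$, the sizes would decrease strictly for $h/2\le j\le h$, starting from $O(\log^3n)$. This is impossible, so $q\le K$.

Each $u$ finds its cheapest neighbors by a cyclic scan, making one pass for each value of $\pi(u)$. The total time is $O\big(n+m+\sum_{j=1}^h(|S_j|+\mathrm{vol}(T_j))\big)$. Since $\mathrm{vol}(T_j)\le\mathrm{vol}(S_j)\le K|T_{j-1}|\ell(|T_{j-1}|)$, this is $O(n)$.

### Two-sided expanders

After changing $K$ and possibly exchanging the sides, assume $|L|\le|R|=n$. Below, $t_0$ is a large constant depending on $K$, and $t_0\le t=O(\log n)$.

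**Step 1: Consequences of expansion.** Let $X$ lie in one side with $|X|\le n/2$, and let $Y\supseteq N(X)$ lie in the other. Put $D=|Y|-|X|+K$. Expansion gives $D\ge0$ and $|X|\le Kt^3D+e^{1-t}n$. Also $|Y|\le|X|+D$. By lightness and (1),
$$\mathrm{vol}(Y)\le t^5(|Y|-|X|+K)+2^{-t}n.\tag{6}$$

Consequently, for all $T\subseteq L$ and $N(T)\subseteq S\subseteq R$,
$$e(S,L\setminus T)\le t^5(|S|-|T|+K)+2^{-t}n.\tag{7}$$
If $|T|\le n/2$, this follows directly from (6). Otherwise, expansion of a subset of $T$ of size $\lfloor n/2\rfloor$ gives $|S|\ge n/2$. We then apply (6) to $X=R\setminus S$ and $Y=L\setminus T$, using $|L|\le|R|$.

Put $\gamma=1/(2t^6)$ and $\beta_t=2t^6+2^{2-t}n$, so that $\beta_t\le m/10$. We claim that for every vertex set $W$,
$$\beta_t\le\mathrm{vol}(W)\le m\quad\Longrightarrow\quad\partial W\ge\gamma\,\mathrm{vol}(W).\tag{8}$$

Let $W'$ be whichever of $W$ and its complement has fewer vertices. Let $Y$ be the smaller of $W'\cap L$ and $W'\cap R$, so that $|Y|\le n/2$. The larger part contains a set $X$ with $N(X)\subseteq Y$ and $|Y|-\partial W\le|X|\le|Y|$. By (6),
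$$\mathrm{vol}(W)\le\mathrm{vol}(W')\le2\,\mathrm{vol}(Y)+\partial W\le t^6\,\partial W+\beta_t/2,$$
which proves (8).

Taking $t=\lceil\log_2n\rceil$ in (8) shows that one component contains all but $O(\log^6n)$ of the volume. Compute a breadth-first search tree $\mathcal T$ of this component.

By (8), a ball about the root grows in volume by a factor $1+\gamma$ per layer while its volume lies in $[\beta_t,m]$. The same holds for complements of balls, read in reverse order. Thus, for every $t$:

(∗) Outside some $O(t^7)$ consecutive layers of $\mathcal T$, the total volume is at most $2\beta_t$.

**Step 2: Spreading the excess.** Let $g=g_t$ be the power of two in $(t^{-40}/2,\,t^{-40}]$. Suppose that all weights are multiples of $g$ and are at least $t^{-6}$.

Place $J$ *tokens*, each representing $g$ units of positive excess at its vertex. Moving a token from left to right along $e$ adds $g$ to $\omega_e$, and is always allowed. Moving it from right to left subtracts $g$, and is allowed if $\omega_e$ stays at least $t^{-6}$. A token that arrives at a vertex of negative excess is *cancelled*, which lowers $k$ by $g$. No move increases $k$.

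Fix a height $h\ge3$ and an allowance $\kappa\in\{0,1\}$. Give every vertex the label zero. A vertex is *active* if its label is below $h$ and it holds more than $\kappa$ tokens. An active vertex passes a token by an allowed move to a neighbor whose label is one lower. If there is no such move, it raises its own label by one. We follow one token until it is cancelled or its vertex is inactive, and repeat until no vertex is active.

As usual for push–relabel, an allowed move never descends by more than one label. Let $U$ be the set of vertices whose final label is positive. Each of them has held a token, so its excess is nonnegative. If $\kappa=1$, each still holds a token, so $|U|\le J$.

There are at most $J$ token trips. The length of a trip is at most $h$ plus the number of relabelings made during it. With one scan of an adjacency list per label value, the time is
$$O\big(h(J+\mathrm{vol}(U))\big).\tag{9}$$

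Call a token *stuck* if it ends at a vertex of label $h$. We claim that
$$g\cdot\#\{\text{stuck tokens}\}\le K+2^{-t}n+\frac{2|U\cap L|}{h-2}.\tag{10}$$

Choose $3\le i\le h$ so that at most $2|U\cap L|/(h-2)$ left vertices have label $i-1$ or $i-2$. Let $T$ be the left vertices of label at least $i$, and $S$ the right vertices of label at least $i-1$. Then $N(T)\subseteq S$, and the left side of (10) is at most
$$\sum_{w\in T\cup S}\mathrm{ex}(w)=|T|-|S|+\omega(S,L\setminus T),$$
where the last term is the total weight between the two sets.

Edges ending at left labels $i-1$ or $i-2$ contribute at most one per left vertex, since those vertices have load at most one. On every other edge between $S$ and $L\setminus T$ the leftward move is not allowed, so its weight is below $t^{-6}+g\le t^{-5}$. Now (7) gives (10).

The mirror procedure spreads negative excess. We use it only with $\kappa=1$ and $J\le n/2$. In that case (6) supplies the mirror image of (7) for the set that occurs, so the mirror images of (9) and (10) hold.

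**Step 3: The stages.** At the start of stage $t$ we maintain
$$\omega_e\in g_t\mathbb Z,\qquad\omega_e\ge t^{-6},\qquad k\le0.99^t\,n.\tag{11}$$

To establish this for $t=t_0$, give each edge the least admissible weight and cover all positive excess by tokens. Run Step 2 with $\kappa=0$ and a large constant $h$. Every surviving token is stuck, so (10) gives (11). The time is $O(n)$.

We stop as soon as $k\le16K$, which happens within $O(\log n)$ stages. A stage with $k\le0.99^{t+1}n$ is skipped. In any other stage it suffices to lower $k$ by one percent while keeping all weights at least $(t+1)^{-6}$. We keep lists of the vertices with positive and with negative excess, and between calls we reset only the data that were touched.

Put $J=k/g$. By (11), $J\le n/2$. Spread all the positive excess with $\kappa=1$ and $h=2+16/g$. The excesses sum to $|L|-|R|\le0$, so we can next spread as many negative tokens as there are positive tokens left. By (10), each call leaves at most $J/4$ tokens stuck.

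If at least $J/100$ cancellations occurred, the stage is complete. Otherwise, since surviving tokens that are not stuck occupy distinct vertices, we obtain sets $P,Q$ of $J'=\lceil J/2\rceil$ vertices each, with
$$\mathrm{ex}\ge g\ \text{ on }P,\qquad \mathrm{ex}\le-g\ \text{ on }Q.$$

**Step 4: Random walks.** Start an independent lazy random walk of $\tau=t^{14}$ steps from each vertex of $P\cup Q$. Each walk ends by choosing a uniform half-edge at its last vertex. The degree measure is stationary, so at any time the expected number of walks from $P$ at a vertex $v$ is at most $\deg v$. The same holds for $Q$.

We show that the final half-edge of a uniformly chosen walk from $P$ is within total variation distance $0.01$ of uniform. The same argument applies to $Q$.

Let $Z$ have the largest volume among the sets with $\mathrm{vol}(Z)\le m$ and $\partial Z\le\gamma\,\mathrm{vol}(Z)/4$, the empty set included. By (8), $\mathrm{vol}(Z)<\beta_t$. Suppose that a nonempty $W\subseteq Z^c$, with $\mathrm{vol}(W)\le\mathrm{vol}(Z^c)/2$, sends at most $\gamma\,\mathrm{vol}(W)/4$ edges to $Z^c\setminus W$. Then $\partial(Z\cup W)\le\gamma\,\mathrm{vol}(Z\cup W)/4$. By maximality, $m<\mathrm{vol}(Z\cup W)\le1.2m$, and so the complement of $Z\cup W$ violates (8).

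Therefore the lazy walk on $Z^c$ that stays in place instead of entering $Z$ has conductance at least $\gamma/8$. By Cheeger's inequality [25], its spectral gap is at least $\gamma^2/128$. The starting law has density at most $2m/J'\le e^t$ with respect to the stationary law, so after $\tau$ steps its distance from stationarity tends to zero as $t\to\infty$.

The original walk meets $Z$ with probability at most $(\tau+1)\beta_t/J'$. This also tends to zero, because $J'\ge\frac12t^{40}\max(1,\,0.99^{t+1}n)$. Finally, $Z$ has stationary mass at most $\beta_t/2m$. The claim follows for large $t_0$.

Discard every walk that uses an edge traversed more than $t^{30}$ times in total. Each edge is traversed at most $2\tau$ times in expectation. Given one walk, the others therefore traverse its edges at most $2\tau^2$ times in expectation. By Markov's inequality it is discarded with probability at most $2\tau^2/(t^{30}-\tau)\le0.001$.

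**Step 5: Joining the walks.** List all $2m$ half-edges in the preorder of their vertices in $\mathcal T$, with those outside $\mathcal T$ last. Cut the list into $J'$ intervals whose lengths differ by at most one. Each interval has uniform measure at least $1/(2J')$.

By Step 4, at most $0.04J'$ intervals expect fewer than $1/4$ of a walk from $P$, and likewise for $Q$. At most $0.02J'$ intervals contain a half-edge outside $\mathcal T$. Each of the remaining intervals receives walks from both $P$ and $Q$ with probability at least $(1-e^{-1/4})^2>0.048$.

Call an interval *successful* if it lies within $\mathcal T$ and receives retained walks from both sets. The expected number of successful intervals is at least $(0.9\cdot0.048-0.002)J'>0.04J'$, and the number never exceeds $J'$. So with probability at least $0.02$ there are at least $0.02J'\ge J/100$ of them. Resample the walks until this happens.

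For each successful interval select one retained walk from $P$ and one from $Q$. Follow the first, then the tree path between their ends, and then the second in reverse. Add $g$ to an edge when crossing it rightward, and subtract $g$ when crossing it leftward. Only the excesses of the two starting vertices change, and $k$ falls by $g$. In total, $k$ falls by at least one percent.

A subtree of $\mathcal T$ occupies a contiguous part of the list. A selected tree path uses the edge above this subtree only if its interval straddles one of the two ends of that part. So each edge lies on at most two selected tree paths.

Each weight therefore changes by at most $(t^{30}+2)g\le t^{-6}-(t+1)^{-6}$, and (11) holds for $t+1$. Moreover, a tree path has at most two vertices in each layer. By (∗), the selected tree paths have total length $O(t^7J+\beta_t)$. They are found in that time by climbing from their ends.

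By (9), (1) and lightness, the whole stage has expected cost $t^{O(1)}0.99^t\,n$. The sum over all stages is $O(n)$.

**Step 6: Rounding.** The *depth* of a weight is its number of binary digits after the point. Stage $t$ changes at most $t^{O(1)}0.99^tn$ weights and leaves them with depth $O(\log t)$. So the sum of all depths is $O(n)$.

At each left vertex of load greater than one, reduce the load to one by setting some weights to zero and lowering one further weight. Then do the same on the right. The lowered weight has depth at most the largest depth at its vertex, so each pass at most doubles the sum of depths. Now all loads are at most one, and the total weight is at least $|L|-k\ge|L|-16K$.

For $i$ from the largest depth down to $1$, consider the edges of depth exactly $i$. Partition them into closed trails and open trails, with each vertex of odd degree ending exactly one open trail. Along each trail alternately add and subtract $2^{-i}$, beginning with an addition.

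Closed trails have even length, so loads change only at the ends of open trails. Such a load is an odd multiple of $2^{-i}$, and hence stays at most one. Weights stay nonnegative, the total weight does not decrease, and every treated edge loses depth.

The time is linear in $m$ plus the sum of depths. The result is a matching with at least $|L|-16K$ edges. ∎

## Appendix C: Proof of Theorem 3

Put $y_*=\phi(x_*)\in(0,1)$, $\phi_*'=\phi'(x_*)$ and $\psi_*'=\psi'(1-y_*)$. Then $\phi'_*\psi'_*=f'(x_*)<1$.

A *labelling* $\sigma$ gives each half-edge a type, with the same number $m_{ab}$ of each type on the two sides. A *defect* is a right half-edge at which the first rule of (3) fails, or a left half-edge at which the second fails. The classes $L_i,R_i$ are defined by the counts of Section III. None of these notions involves the pairing.

A pairing is *consistent* with $\sigma$ if it preserves types. This has probability
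$$q(\sigma)=\prod_{a,b} m_{ab}!\,\big/\,m!.$$
Given consistency, the four types are paired uniformly and independently.

The *profile* of $\sigma$ is $(x,y,w)$. Here $x$ and $y$ are the fractions of half-edges with $b=1$ and with $a=1$, and $w=m_{11}/m-xy$. There are at most $(m+1)^3$ profiles.

**Step 1: Counting labellings.** Let $\mathcal F$ be a family of labellings without defects and with a common profile $(x,y,w)$. Let $P_R$ be the probability that independent Bernoulli$(x)$ bits $b$ on the right half-edges agree with some member of $\mathcal F$. Define $P_L$ in the same way, with Bernoulli$(y)$ bits $a$ on the left.

We claim that there are a neighborhood $\mathcal U$ of $(x_*,y_*,0)$ and $c_0>0$ such that, for profiles in $\mathcal U$,
$$\sum_{\sigma\in\mathcal F}q(\sigma)\le(m+1)^4(P_RP_L)^{c_0}.\tag{12}$$
We also claim that the sum over all labellings with profile in $\mathcal U$ and at most $\delta m$ defects satisfies
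$$\sum_\sigma q(\sigma)\le(m+1)^7e^{\epsilon(\delta)m},\qquad\text{where }\epsilon(\delta)\to0\text{ as }\delta\to0.\tag{13}$$

The right bits $b$ and the left bits $a$ determine a labelling without defects. Writing $\mathrm{ent}$ for entropy, we have
$$|\mathcal F|\le P_RP_L\,e^{m(\mathrm{ent}(x)+\mathrm{ent}(y))},\qquad q(\sigma)\le(m+1)^4e^{-m\,\mathrm{ent}((m_{ab}/m)_{a,b})}.$$
The sum in (12) is thus at most $(m+1)^4P_RP_Le^{mI}$, where $I$ is the mutual information of the two bits of a type.

Put $v_b=x_*(1-x_*)$ and $v_a=y_*(1-y_*)$. In this step, $o(1)$ tends to zero as $\mathcal U$ shrinks and $n$ grows. Taylor expansion gives
$$I=(1+o(1))\frac{w^2}{2v_av_b}.$$

To bound $P_R$, take independent Bernoulli$(x)$ bits $b$ on the right and compute $a$ by its rule. For $v\in R$ put
$$Z_v=\sum_{e\ni v}(a_e-y)(b_e-x).$$
These variables are independent. They are centered, because $a_e$ does not depend on $b_e$. On the event defining $P_R$ their sum equals $mw$.

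For two different half-edges at a vertex of degree $d$, condition on the other $d-2$ bits. The expected product of the two terms is $x^2(1-x)^2$ if those bits are all one, and zero otherwise. Therefore
$$\mathrm{Var}\,Z_v=d\,x(1-x)\,\mathbb E(a_e-y)^2+d(d-1)x^{d-2}\,x^2(1-x)^2 .$$
Summing over $v$ gives $(1+o(1))mV_R$, where $V_R=v_av_b+v_b^2\phi_*'$.

We need a Chernoff bound that is uniform in the degrees. Write $Z_v=-y\sum_e(b_e-x)+Y$. Here $Y=d(1-x)$ if all the bits are one, $Y=-x$ if exactly one is zero, and $Y=0$ otherwise. With $M(\theta)=\mathbb Ee^{-\theta y(b-x)}$ and $x_\theta=xe^{-\theta y(1-x)}/M(\theta)$,
$$\mathbb Ee^{\theta Z_v}=M(\theta)^d\Big[1+x_\theta^d\big(e^{\theta d(1-x)}-1\big)+d\,x_\theta^{d-1}(1-x_\theta)\big(e^{-\theta x}-1\big)\Big].$$

Since $x$ is bounded away from $1$, the bracket is within $1/2$ of $1$ for all $d$ and all $\theta$ in a fixed small complex disc. Cauchy's estimate then gives
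$$\log\mathbb Ee^{\theta Z_v}=\tfrac12\theta^2\,\mathrm{Var}\,Z_v+O(d|\theta|^3).$$
Taking $\theta=w/V_R$, we obtain
$$P_R\le\exp\Big(-(1-o(1))\frac{mw^2}{2V_R}\Big).$$
Complementing all bits gives the same bound for $P_L$, with $V_L=v_av_b+v_a^2\psi'_*$.

Put $\rho_1=v_b\phi'_*/v_a$ and $\rho_2=v_a\psi'_*/v_b$. Then $\rho_1\rho_2=f'(x_*)<1$, so
$$v_av_b\Big(\frac1{V_R}+\frac1{V_L}\Big)=\frac1{1+\rho_1}+\frac1{1+\rho_2}>1.$$
Hence $e^{mI}\le(P_RP_L)^{-(1-c_0)}$ for nonempty $\mathcal F$, when $\mathcal U$ and $c_0$ are small. This proves (12).

For (13), specify also the positions of the defects, in at most $\sum_{j\le\delta m}\binom{2m}j$ ways. The sum of the $Z_v$ is now within $\delta m$ of $mw$, and similarly on the left. Each Chernoff bound loses a factor $e^{O(\delta m)}$, and (13) follows.

We shrink $\mathcal U$ so that $x_*$ is the only fixed point of $f$ among the first coordinates of its closure.

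**Step 2: The first $r$ rounds.** Let $n_{d,j}$ be the number of right vertices of degree $d$ with $j$ bits $b$ equal to one. Call a labelling *$\delta$-typical* if
$$\sum_{d,j}d\,\big|\,n_{d,j}/n-p_{in}(d)\,\mathbb P(\mathrm{Bin}(d,x_*)=j)\big|\le\delta,$$
and the same holds on the left with $a$, $p_{out}$ and $y_*$.

Choose a rational $x_0$ whose iterates $x_r$ under $f$ converge to $x_*$. On the limiting tree, after $r$ rounds, the bits $b$ at a right vertex are independent with mean $x_r$. The bits $a$ at a left vertex are independent with mean $\phi(x_r)$.

Let $\delta_r$ be the probability that a bit $b$ changes from round $r$ to round $r+1$. Suppose that coupled bits $b,b'$ have means $x,x'$ and are both one with probability $z$. Conjunctions of independent copies, with the number of copies generated by $\phi$, differ with probability
$$\phi(x)+\phi(x')-2\phi(z)\le\phi'(\max(x,x'))\,\mathbb P(b\ne b').$$
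The dual bound holds for disjunctions. Hence $\delta_r\le(f'(x_*)+o(1))\delta_{r-1}$ as $r\to\infty$, and $\delta_r\to0$.

It follows that for every $\delta>0$ we can fix $r$ so that the labelling after step 2 of Algorithm 1 is $\delta$-typical and has at most $\delta m$ defects, except with probability $e^{-cn}$. Local convergence gives the expectations.

For concentration, repeated use of uniform integrability shows that an arbitrarily small fraction of the edges lie within distance $2r+4$ of a vertex of degree above a large constant. This holds for every pairing. The counts over the remaining neighborhoods change by $O(1)$ under a switching of two pairs or a change of one initial bit. Azuma's inequality applies to them.

**Step 3: The monotone phases change little.** Fix a small $\eta>0$. We then choose $\eta_1$ small, $D$ large and $\delta$ small, in this order. Fix a $\delta$-typical labelling $\sigma$ with at most $\delta m$ defects, and condition on consistency with it. We show that step 3 of Algorithm 1, started at $\sigma$, changes at most $\eta m$ edges except with probability $e^{-cm}$. The constant $c$ will not depend on $\delta$.

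Call a vertex a *seed* if it has a defect or degree above $D$. The seeds have arbitrarily small volume relative to $\eta_1m$. Mark edges in two rounds.

1. Mark all $00$ edges at seeds. If a vertex of $L_0$ has a marked edge, mark all its $00$ edges. If a vertex of $R_2$ has exactly one unmarked $00$ edge, mark it. Continue until nothing changes.
2. Mark all $01$ and $10$ edges at seeds and at ends of edges marked in round 1. If a vertex of $L_1$ has a marked $01$ edge, mark its $10$ edge. If a vertex of $R_1$ has a marked $10$ edge, mark its $01$ edges. Continue until nothing changes.

No bit on an unmarked edge is ever raised. Consider the first exception, and the vertex whose rule causes it. This vertex is not a seed, since all edges at a seed other than $11$ edges are marked. So the table of Section III applies to it.

- Vertices of $L_2$ and $R_0$ have no bit to raise.
- A raise at $L_0$, $L_1$ or $R_1$ requires an earlier raise on an incident $00$, $01$ or $10$ edge respectively. The marking rules cover each case.
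- A raise at $R_2$ on a $00$ edge requires earlier raises on all its other $00$ edges, so round 1 marks it.
- A raise at $R_2$ on a $01$ edge requires earlier raises on its $00$ edges, so round 2 marks it.

In each case the edge is marked, a contradiction.

Perform the marking by revealing, one at a time, the partners of marked half-edges. Consider the first $\eta m$ steps of a round. By typicality, the conditional mean numbers of new marked half-edges are at most the following, up to $O(\eta+D\delta)$.

| Round | From a left half-edge | From a right half-edge |
|---|---|---|
| 1 | $(1-x_*)\phi'_*/(1-y_*)$ | $(1-y_*)\psi'_*/(1-x_*)$ |
| 2 | $x_*\phi'_*/y_*$ | $y_*\psi'_*/x_*$ |

To verify the first row, note that $m_{00}\approx m(1-x_*)(1-y_*)$. Right vertices with exactly two $00$ half-edges carry about $m(1-x_*)^2\phi'_*$ of them. The sum of $d(d-1)$ over the vertices of $L_0$ that are not seeds is at most about $m(1-y_*)^2\psi_*'$.

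For the second row, only left half-edges of type $10$ and right half-edges of type $01$ produce new marks. We have $m_{10}\approx my_*(1-x_*)$ and $m_{01}\approx mx_*(1-y_*)$. The classes $R_1$ and $L_1$ carry about $mx_*(1-x_*)\phi'_*$ and $my_*(1-y_*)\psi'_*$ half-edges of type $01$ respectively.

In each row the product is $f'(x_*)<1$. A suitably weighted count of the pending left and right half-edges therefore has drift below a negative constant, and increments $O(D)$.

By Azuma's inequality, round 1 marks at most $\eta_1m$ edges, except with probability $e^{-cm}$. By uniform integrability, the initial marks of round 2 are then an arbitrarily small fraction of $\eta m$. The same argument shows that round 2 marks at most $\eta m/2$ edges. This proves the assertion.

Let $\sigma^\uparrow$ be the result of raising from $\sigma$, and $\sigma^\downarrow$ the result of only lowering from $\sigma$. Exchanging the sides and complementing the bits gives the same bound for $\sigma^\downarrow$. Every bit of $\sigma^\downarrow$ is at most the value of its rule, so lowering from $\sigma^\uparrow$ never goes below $\sigma^\downarrow$. The output of Algorithm 1 thus lies between $\sigma^\downarrow$ and $\sigma^\uparrow$. It differs from $\sigma$ on at most $2\eta m$ edges.

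Multiply the failure probability by $q(\sigma)$ and sum over $\sigma$. By (13), the sum is exponentially small once $\epsilon(\delta)<c/2$. Together with Step 2, this shows that the output has profile in $\mathcal U$, except with exponentially small probability.

**Step 4: The law of the pieces.** Consider labellings without defects whose profile $(x,y,w)$ lies in $\mathcal U$, and fix $\varepsilon>0$.

Under independent Bernoulli$(x)$ bits, the right statistics are within any fixed $\varepsilon'$ of the binomial statistics with parameter $x$, except with exponentially small probability. This follows from Hoeffding's inequality after truncating the degrees. The same holds on the left with parameter $y$.

If a labelling with this profile has both properties, then $y=\phi(x)+O(\varepsilon')$ and $x=1-\psi(1-y)+O(\varepsilon')$. For small $\varepsilon'$ this forces $(x,y)$ to be near $(x_*,y_*)$, and the labelling is $\varepsilon$-typical. By (12), the labellings that are not $\varepsilon$-typical therefore have exponentially small total $q$. Letting $\varepsilon=\varepsilon_n\to0$ slowly keeps this total below $n^{-A}/3$.

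Under the same independent bits, the probability that $R_0$ is not $K$-light is at most
$$\sum_{k\ge1}\binom nk x^{Kk\ell(k)}\le\sum_{k=1}^n e^{-(K\log(1/x)-1)\,k\ell(k)}.$$
By (1), this is below any prescribed negative power of $n$ when $K$ is large. The same holds for $L_0$. By (12), the labellings in which $R_0$ or $L_0$ is not $K$-light have total $q$ below $n^{-A}/3$.

Call the remaining labellings *good*. By (12) their total $q$ is at most $(m+1)^7$. Let $\mathcal D_n^\pm$ consist of the degree sequences that good labellings prescribe for $G^\pm$. Typicality gives assertion 1 of the theorem, and assertion 2 holds by construction.

The output is always consistent with the pairing. Given consistency with a fixed good $\sigma$, its $11$ edges and its $00$ edges are paired uniformly. A union bound over good $\sigma$ gives assertion 3. ∎

## Appendix D: Proof of Theorem 4

Deleting isolated vertices changes $H$ by a constant, so assume that there are none. By symmetry, assume that $1$ is a maximizer. Then $p_{out}(1)=0$, the side $R$ is light, and $\phi'(1)\psi'(0)<1$.

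**Step 1: Large sets.** We show that for every $\eta>0$ there is $c>0$ such that, except with exponentially small probability, $s(T)\ge cn$ for all $T\subseteq L$ with $|T|\ge\eta n$. When $0$ is also a maximizer, we claim this only for $|T|\le0.6|L|$.

We apply (2) to a random perturbation $G_\theta$ of $G$. In both cases below, its function satisfies $H_\theta=H+\theta F+o(\theta)$ uniformly, with $F$ continuous. Hence $\max H_\theta$ is within $o(\theta)$ of the largest value of $H_\theta$ at a maximizer of $H$.

A switching, or a change in one random choice of the perturbation, changes $\alpha(G_\theta)$ by $O(1)$. So $\alpha(G_\theta)/n$ is exponentially concentrated. It suffices to show that a bad set $T$ in $G$ forces a linear upward deviation with conditional probability at least $1/2$.

*Suppose that $1$ is the only maximizer.* Delete each right vertex independently with probability $\theta$. The new generating functions are $(1-\theta)\Phi(z)$ and $\Psi(\theta+(1-\theta)z)$. Thus $\max H_\theta=(1-\theta)\Phi(1)+o(\theta)$.

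On the other hand, the surviving part of the independent set $T\cup(R\setminus N(T))$ has, with probability tending to one, size
$$(1-\theta)|R|+\theta|T|-(1-\theta)s(T)+o(n).$$
For small fixed $\theta$, this is a linear deviation whenever $s(T)<\theta\eta n/2$.

*Suppose that $0$ and $1$ are both maximizers.* Then both sides are light, there are $o(n)$ leaves, and $\Phi(1)=\Psi(1)$. Since $f'(1)<1$, a positive fraction of the vertices have degree at least three.

We first show that $e(N(T),L\setminus T)\ge c_1n$ for all the sets in question. The ratio $\rho=\mathrm{vol}(T)/m$ is bounded away from $0$ and $1$. The number of subsets of a given side with volume $\rho m$ is at most
$$e^{m\,\mathrm{ent}(\rho)/2}\prod_v\big(\rho^{\deg v/2}+(1-\rho)^{\deg v/2}\big),$$
where the product is over that side. A factor is at most $\sqrt2$ for degree one, equals $1$ for degree two, and is at most $1-c$ for larger degrees.

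If $S\subseteq R$ and $\mathrm{vol}(T)\le\mathrm{vol}(S)\le\mathrm{vol}(T)+c_1n$, then
$$\mathbb P(N(T)\subseteq S)=\binom{\mathrm{vol}(S)}{\rho m}\Big/\binom m{\rho m}\le e^{-m(\mathrm{ent}(\rho)-\epsilon)},$$
where $\epsilon\to0$ as $c_1\to0$. For small $c_1$, the expected number of such pairs with $N(T)\subseteq S$ is exponentially small. Since $e(N(T),L\setminus T)=\mathrm{vol}(N(T))-\mathrm{vol}(T)$, the bound follows.

Now select each edge independently with probability $\theta$, and delete both ends of every selected edge. The local limit is again a two-type unimodular Galton–Watson tree. Its right generating function is $\Phi((1-\theta)(1-q+qz))$ with $q=\psi(1-\theta)$, and its left one is defined symmetrically.

By lightness, $H_\theta(x)$ is smooth in $(\theta,x)$. Since $\Phi$ and $\Psi$ vanish to second order at zero, both $H_\theta(0)$ and $H_\theta(1)$ equal $\Phi(1)-\mu\theta+O(\theta^2)$.

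The independent set $T\cup(R\setminus N(T))$ meets at most $m-c_1n$ edges. Each selected edge deletes at most one of its vertices. With probability tending to one,
$$\alpha(G_\theta)\ge|R|-s(T)-\theta m+\theta c_1n-o(n).$$
For small fixed $\theta$, this is a linear deviation whenever $s(T)<\theta c_1n/2$.

**Step 2: Small sets.** Suppose that all left degrees are at least two. We show that there are $K,\eta$ such that, with probability $1-O(n^{-A})$, every nonempty $T\subseteq L$ with $|T|\le\eta n$ $K$-expands.

Call a left vertex of degree two a *link*, and regard it as an edge between its right neighbors. Call the components of the resulting multigraph on $R$ *clusters*. The *balance* of a cluster is its number of vertices minus its number of links. It equals one for a tree and is at most zero otherwise.

Clusters are explored as follows. Reveal the partner of an unused half-edge at a discovered right vertex. If the partner belongs to a link, reveal the other end of the link too. Call the step a *collision* if that end is at an already discovered vertex.

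We need three facts. Each holds with probability $1-O(n^{-A})$.

*(a) Any $k$ clusters have total volume at most $\Lambda(k)=K_1k\ell(k)$.*

During the first $cn$ steps, the number of unused half-edges added by a step has conditional mean below a constant less than one, because $\psi'(0)\phi'(1)<1$. It has a bounded exponential moment by lightness.

Any $k$ starting vertices have volume $O(k\ell(k))$. If $\Lambda(k)\le cn$ and $K_1$ is large, their exploration lasts more than $\Lambda(k)/2$ steps with probability at most $e^{-c'\Lambda(k)}$. Each step uses at most two right half-edges. A union bound, using $\binom nk\le e^{k\ell(k)}$ and (1), proves (a) for these $k$. The remaining $k$ are covered by enlarging $K_1$, since $m=O(n)$.

*(b) For $k\le\eta n$, any $k$ clusters have total balance at least $-k/2-K_2$. Also, any $k$ left vertices of degree at least three have neighbors in at least $3k/2-K_2$ tree clusters.*

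For the first statement, start from one vertex in each of the $k$ clusters. For the second, first reveal three half-edges of each of the $k$ left vertices, counting a repeated right vertex as a collision. Then explore the clusters reached. The total balance found is $k$, respectively $3k$, minus the number of collisions. A failure thus needs at least $j=\lceil 3k/2+K_2\rceil$ collisions.

Stop the exploration if the discovered volume exceeds $\Lambda=\Lambda(3k)$. By (a) this never happens. There are then at most $\Lambda$ steps, each a collision with conditional probability at most $2\Lambda/m$. For small $\eta$, the probability of $j$ collisions is at most
$$\Big(\frac{2e\Lambda^2}{jm}\Big)^j\le\Big(\frac{Ck\ell(k)^2}{n}\Big)^j\le e^{-0.9j\ell(k)}.$$
After the union bound, the sum $\sum_ke^{-\ell(k)(0.35k+0.9K_2)}$ is $O(n^{-A})$ for a large integer $K_2$.

By the first statement, at most $2K_2$ clusters have negative balance, and their total balance is at least $-2K_2$.

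*(c) The clusters that are not trees have total volume $O(\log^3n)$.*

Explore from $k$ given vertices, one cluster at a time. A new cluster has volume at most $\Lambda(1)$ and contains a collision with conditional probability at most $2\Lambda(1)^2/m$. For $k=\lceil C\log^2n\rceil$,
$$\binom nk\big(2\Lambda(1)^2/m\big)^k\le2^{-k}.$$
Together with (a), this proves (c).

Now let $|T|\le\eta n$, and suppose that $N(T)$ meets $k$ tree clusters. By (b), $T$ contains at most $\frac23(k+K_2)$ vertices of degree at least three.

Let $Q$ be any cluster that meets $N(T)$. Grow a spanning forest of $Q$ from $Q\cap N(T)$. This assigns to each vertex of $Q\setminus N(T)$ a distinct link outside $T$. So $|Q\cap N(T)|$, minus the number of links of $Q$ in $T$, is at least the balance of $Q$. Summing over clusters,
$$s(T)\ge k-2K_2-\tfrac23(k+K_2)\ge k/3-3K_2.$$

By (a) and (c), $|T|\le\mathrm{vol}(N(T))\le K_1k\ell(k)+C\log^3n$, where the first term is zero if $k=0$. If $|T|\le2C\log^3n$, then $|T|/\ell(|T|)^3=O(1)$. Otherwise $|T|\le2K_1k\ell(k)$, which gives $k\ge c|T|/\ell(|T|)$. In both cases $T$ $K$-expands for large $K$.

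**Step 3: Leaf removal.** During left leaf removal, the set $T$ of deleted left vertices grows one vertex at a time. All its neighbors have been deleted, each together with a different member of $T$. So $s(T)\le0$ throughout.

By Step 1, only $o(n)$ vertices are deleted, with probability $1-O(n^{-A})$. By uniform integrability they carry $o(n)$ edges.

The process reveals only pairs at deleted right vertices. The remaining graph is therefore a uniform pairing of its half-edges, with the same limits. Its left degrees are at least two, and its right degrees are unchanged.

If $0$ is also a maximizer, repeat the argument on the right. This does not change the surviving left degrees.

Apply Steps 1 and 2 to the remaining graph, on one or both sides. In the two-sided case $|L|/|R|\to1$, so Step 1 covers the sizes required by Definition 3. Since $A$ was arbitrary, the theorem follows. ∎

## Appendix E: Proof of Theorem 1

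First suppose that the limits are known, and run Algorithm 4.

By (5), a split at a maximizer turns that point into an endpoint maximizer of both pieces. The other maximizer, if there is one, passes to one of the pieces. The values of $f'$ are preserved, and Theorem 3 supplies the lightness that Definition 2 requires. So the pieces are nondegenerate. After at most two splits, no piece has an interior maximizer.

Apply Theorem 3 with $A=1$ to the first split and with $A=9$ to the second. Apply Theorem 4 with $A=17$ to the final pieces. Their constants depend only on the limits, the exponents and the lightness constants. The bounds are therefore uniform over the families $\mathcal D^\pm_n$, as one sees by choosing the worst member for each $n$.

Since $(m+1)^7\le n^8$, there is a constant $K$ such that, with probability $1-O(1/n)$, every final piece is a $K$-expander after leaf removal. On this event, Theorem 2 finds maximum matchings of all the pieces in expected time $O(n)$.

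At each split, at least one piece has the split point as its only maximizer. Suppose that it is $G^-$; the other case is symmetric. Its left degrees are at least two, so leaf removal deletes only isolated right vertices. Every subset of $L_2$ thus has surplus at least $-K$ in $G^-$. By Hall's theorem in deficiency form, $\nu(G^-)\ge|L_2|-K$. Then (4) gives
$$\nu(G)\le|M_0|+\nu(G^-)+\nu(G^+)+K.$$
So the union formed in step 4 of Algorithm 4 is within $2K$ of maximum. The final augmenting path searches take time $O(n)$.

It remains to remove the knowledge of the model and to handle the exceptional event. The run just described depends on a finite list of parameters: the pattern of splits, the pairs $(x_0,r)$, the kind of each final piece, and the integer constants of Appendix B. There are countably many such lists.

Enumerate the lists and interleave their runs, giving the $i$th run a fraction $2^{-i-1}$ of the steps. Give the remaining half of the steps to the Hopcroft–Karp algorithm. A run may halt only after checking that it holds a matching with no augmenting path. Return the first answer.

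The answer is always a maximum matching. For a fixed nondegenerate model, the suitable list has an index independent of $n$, so its run is slowed by a constant factor. On the exceptional event, Hopcroft–Karp finishes in time $O(n^{3/2})$. The expected time is therefore $O(n)+O(n^{-1}\cdot n^{3/2})=O(n)$. ∎
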